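\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,xcolor}
\usepackage[colorlinks=true,citecolor=teal]{hyperref}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\title{A short proof of the graph resilience bound\\for structured density estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the estimation of a Lipschitz density on $[0,1]^d$ that is Markov to an undirected graph. Vandermeulen, Tai, and Aragam proved that roughly $(1/\eps)^{r+2}$ samples suffice for $L^1$ error $\eps$, where $r$ is the resilience of the graph. We give a short and elementary proof of their theorem. The chain rule, with maxima in place of integrals, writes the density as a constant times $d$ factors that take values in $[0,1]$ and depend on at most $r$ variables each. Rounding these factors on a grid gives a finite list of candidates, which can be counted directly. One argument covers known and unknown graphs, and the density may vanish. The proof also improves the bound, replacing the factor $rd^{r/2+1}$ by $13^rd$.
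\end{abstract}

\section{Introduction}
\label{sec:intro}

Estimating a density from samples is a basic task in statistics, and it is expensive in high dimensions: for a general Lipschitz density in $d$ variables, accuracy $\eps$ costs about $(1/\eps)^{d+2}$ samples. \citet{vta2024} showed that conditional independence lowers this cost. If the density is Markov to a graph $G$, then $d$ can be replaced in the exponent by a parameter $r$ that they call the \emph{resilience} of $G$. The resilience is at most logarithmic in $d$ for paths and trees, and is $O(\sqrt d)$ for square grids. How much machinery does this theorem need?

\paragraph{Structured density estimation}
We work in the same model: the density $p$ is Lipschitz and has the global Markov property, and nothing else is assumed. It is natural to try writing $p$ as a product of conditional densities and rounding each factor. However, a conditional density is a ratio whose denominator can approach zero, so it need not be bounded, and the rounding error in one factor is magnified by the others. The original proof works with probability tensors instead. It checks that a discretization of $p$ is still Markov, and then bounds the covering number of the set of Markov tensors by a recursion over the graph.

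\paragraph{Overview}
We show that rounding the factors does work once the factorization is changed. Let $m_v$ be the maximum of $p$ over the coordinates $x_{v+1},\dots,x_d$. Then
\begin{align*}
p=(\max p)\prod_{v=1}^d\frac{m_v}{m_{v-1}},
\end{align*}
where $0/0=0$, and every ratio lies in $[0,1]$. For a suitable order of the vertices, the Markov property lets us replace each ratio by a function of at most $r$ coordinates. On a grid with $b$ points per axis, $p$ is thus described by $d$ tables with $b^r$ entries each. Since the entries lie in $[0,1]$, rounding errors merely add up. Counting the rounded tables proves the theorem.

\paragraph{Contributions}
The paper contains the following results.
\begin{enumerate}
\item (Section~\ref{sec:res}) We isolate the one consequence of the Markov property that is needed, a factorization with bounded factors (Lemma~\ref{lem:factor}).
\item (Section~\ref{sec:sample}) We deduce both sample complexity theorems of \citet{vta2024}, with an absolute constant and for all $L\ge0$ (Theorem~\ref{thm:original}), from a sharper explicit bound (Theorem~\ref{thm:main}).
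\item (Section~\ref{sec:ex}) We compare the two proofs, and note that the new one also applies with treewidth in place of resilience (Corollary~\ref{cor:tw}).
\end{enumerate}
The argument uses no lemma of the original paper. It relies on two textbook inequalities, those of Hoeffding and Poincar\'e, and the latter serves only to sharpen the constants.

\section{Related work}
\label{sec:related}

Up to absolute constants, a common logarithm, and the confidence term, the sample sizes in \citet{vta2024} and in this paper are, respectively,
\begin{align*}
\frac{rd^{r/2+1}L^r}{\eps^{r+2}}
\qquad\text{and}\qquad
\frac{d\,(13L)^r}{\eps^{r+2}},
\end{align*}
where $L$ is the Lipschitz constant. We first describe where our tools come from, and then discuss neighboring results.

\subsection{Density estimation}

The method of approximating a class by a finite list and selecting from the list by minimum distance is due to \citet{yatracos1985}; see also \citet{devroye2001}. We reprove the selection step, using signs as test functions as in \citet{mahalanabis2008}. The original proof follows the same method, and we borrow from it the step of evaluating $p$ at one point per cell and renormalizing. Shifting the grid at random is a standard device.

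Factorization through max-marginals is classical in the study of max-product algorithms for discrete graphical models \citep{dawid1992,wainwright2004}, and Lemma~\ref{lem:factor} is a continuous version of it. Our contribution is the observation that this factorization reduces the covering problem to rounding.

\subsection{Curse of dimensionality}

Apart from the original paper, the closest work is its sequel \citep{vta2025}. It starts from the Hammersley--Clifford factorization and runs a Scheff\'e tournament over histogram-like functions, so the plan of approximating a density one factor at a time already appears there. Its exponent is the size of the largest clique, which can be smaller than ours. However, it assumes that $p$ is bounded away from zero, and so does not imply the theorem considered here. The results of \citet{bos2023} and \citet{kwon2025} on neural estimators assume that the individual factors are smooth. For trees, \citet{gyorfi2023} obtain the rate $n^{-1/4}$.

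For discrete and Gaussian graphical models, parameter counts can also be turned into sample bounds through the VC dimension \citep{janzing2003,devroye2020}. Our proof does not need VC theory.

\section{Main Results}
\label{sec:main}

We fix notation and then state the results. The proofs are in Appendix~\ref{app:density}.

\subsection{Background Definitions and Notation}

Let $G$ be an undirected graph on $V=[d]=\{1,\dots,d\}$, and let $X$ have density $p$ on $[0,1]^d$. For $S\subseteq V$, we write $p_S$ for the marginal density of $X_S$, viewed as a function on $[0,1]^d$, with $p_\emptyset=1$. We call $p$ \emph{Markov to $G$} if $X_A$ and $X_C$ are conditionally independent given $X_B$ whenever $A,B,C$ are disjoint and every path from $A$ to $C$ meets $B$. In terms of densities, this conditional independence reads
\begin{align}
\label{eq:markov}
p_{A\cup B\cup C}\;p_B=p_{A\cup B}\;p_{B\cup C}\qquad\text{almost everywhere.}
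\end{align}
Let $\sD_L(G)$ be the set of densities that are Markov to $G$ and $L$-Lipschitz in the Euclidean norm. We write $\norm{f}_1=\int\abs{f}$, use natural logarithms, and set $0/0=0$.

\subsection{Graph Resilience and Factorization}
\label{sec:res}

Following \citet{vta2024}, a \emph{disintegration} of $G$ is a sequence of steps, each deleting exactly one vertex from every connected component of the remaining graph, until no vertex is left. The \emph{resilience} $r(G)$ is the least possible number of steps, so $r(G)\le d$. In graph theory this quantity is known as tree-depth \citep{nesetril2006}. The graph enters our proof only through the next lemma.

\begin{lemma}
\label{lem:factor}
Let $p$ be a continuous density that is Markov to a graph $G$ with $r(G)\le r$, and let $K\ge\max p$. There are functions $f_1,\dots,f_d:[0,1]^d\to[0,1]$, each depending on at most $r$ coordinates, such that $p=K\prod_{v=1}^df_v$ at every point.
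\end{lemma}

\subsection{Sample complexity}
\label{sec:sample}

The following statement combines Theorems~3.1 (known graph) and~3.2 (unknown graph) of the original paper. We take the implied constant to be absolute, which is the strongest reading.

\begin{thm}[\citealp{vta2024}]
\label{thm:original}
There is an absolute constant $c$ with the following property. For all integers $1\le r\le d$, all $L\ge0$, and all $\eps,\delta\in(0,1)$, there is an algorithm that, given
\begin{align*}
n\ge c\left(\frac{rd^{r/2+1}L^r}{\eps^{r+2}}\log\frac{dL}{\eps}+\frac{\log(1/\delta)}{\eps^2}\right)
\end{align*}
i.i.d.\ samples from any $p\in\sD_L(G)$, where $G$ has $d$ vertices and resilience $r$, outputs a density $\hat q$ with $\norm{p-\hat q}_1\le\eps$ with probability at least $1-\delta/3$. The algorithm need not know $G$.
\end{thm}

We derive it from a sharper result.

\begin{thm}
\label{thm:main}
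Let $1\le r\le d$, $L\ge0$, and $\eps,\delta\in(0,1)$. Let $p\in\sD_L(G)$, where $G$ has $d$ vertices and $r(G)\le r$. If $L\le2\eps$, then the uniform density is within $\eps$ of $p$ in $L^1$, and no samples are needed. If $L>2\eps$, then an algorithm depending only on $d,r,L,\eps$, given
\begin{align*}
n\ge\frac{480}{\eps^2}\left(d\Big(\frac{13L}{\eps}\Big)^r\log\frac{dL}{\eps}+\log\frac1\delta\right)
\end{align*}
i.i.d.\ samples from $p$, outputs a density $\hat q$ with $\norm{p-\hat q}_1\le\eps$ with probability at least $1-\delta/3$.
\end{thm}

As in the original paper, the algorithm searches a finite list of histograms, and we make no claim about its running time.

\section{Comparison and Examples}
\label{sec:ex}

\subsection{Comparison to the original proof}

Three parts of the argument of \citet{vta2024} are no longer needed.

\paragraph{The covering recursion}
Their Lemmas~A.4 and~A.5 track covering numbers under disjoint unions and vertex deletions. Their Proposition~A.6 combines these by induction on $r$, dividing the error among the components at each level. We round all the tables at once and count them.

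\paragraph{The Markov property of the discretization}
Most of the proof of their Theorem~A.7 verifies that the discretized density is still Markov. Our candidates only have to be products, and a product evaluated on a grid is visibly still a product.

\paragraph{The second argument for unknown graphs}
Our list of candidates does not depend on $G$, so the two theorems are proved together.

\subsection{Hierarchical and Sequential Data}

The proof of Lemma~\ref{lem:factor} uses a disintegration only to order the vertices, and a tree decomposition serves equally well. This gives the following extension, proved in Appendix~\ref{app:graph}.

\begin{cor}
\label{cor:tw}
Theorem~\ref{thm:main} remains true if the hypothesis $r(G)\le r$ is replaced by the hypothesis that $G$ has treewidth at most $r-1$.
\end{cor}

For example, one may take $r=2$ for every path and every tree, although the resilience of a path grows like $\log d$. Up to logarithms this matches the rate of \citet{gyorfi2023}.

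\section{Conclusion}

The resilience bound comes down to a count of parameters. On a grid with $b$ points per axis, a continuous Markov density is described by $db^r$ numbers. Max-marginals place these numbers in $[0,1]$, where they can be rounded safely even when the density has zeros.

\appendix

\section{Proofs on Density Estimation}
\label{app:density}

\subsection{Preliminary Technical Results}

The two lemmas in this subsection are classical and do not involve graphs. We include their proofs for completeness.

\begin{lemma}[Poincar\'e inequality]
\label{lem:poincare}
If $g$ is $L$-Lipschitz on $[0,1]^d$ and $U$ is uniform on $[0,1]^d$, then $\Var g(U)\le L^2/\pi^2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:poincare}]
Let $c_\kappa$, for $\kappa\in\{0,1,\dots\}^d$, be the coefficients of $g$ in the orthonormal basis of normalized products $\prod_i\cos(\pi\kappa_ix_i)$. Replacing the $i$th cosine by a sine, for $\kappa_i\ge1$, gives another orthonormal system. Integration by parts shows that $\partial_ig$ has coefficients $-\pi\kappa_ic_\kappa$ in that system. By Bessel's inequality,
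$\pi^2\Var g(U)=\pi^2\sum_{\kappa\ne0}c_\kappa^2\le\sum_i\sum_\kappa(\pi\kappa_ic_\kappa)^2\le\int\norm{\nabla g}_2^2\le L^2$.
\end{proof}

\begin{lemma}[Minimum distance selection]
\label{lem:select}
Let $\sQ$ be a finite set of densities. From $n$ i.i.d.\ samples of any density $p$, one can select $\hat q\in\sQ$ so that, for each $t>0$,
\begin{align*}
\norm{p-\hat q}_1\le3\min_{q\in\sQ}\norm{p-q}_1+2t
\qquad\text{with probability at least }1-\abs{\sQ}^2e^{-nt^2/2}.
\end{align*}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
For a finite signed measure $\mu$, put $\norm{\mu}_*=\max_{q,q'\in\sQ}\int\sign(q-q')\,d\mu$. This seminorm is at most the $L^1$ norm, and equals it on differences of members of $\sQ$. Let $P_n$ be the empirical measure, and let $\hat q$ minimize $\norm{q-P_n}_*$ over $\sQ$. For every $q\in\sQ$,
\begin{align*}
\norm{q-\hat q}_1=\norm{q-\hat q}_*\le2\norm{q-P_n}_*\le2\norm{q-p}_1+2\norm{p-P_n}_*.
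\end{align*}
An average of $n$ i.i.d.\ variables in $[-1,1]$ falls more than $t$ below its mean with probability at most $e^{-nt^2/2}$ \citep{hoeffding1963}. Hence $\norm{p-P_n}_*>t$ has probability at most $\abs{\sQ}^2e^{-nt^2/2}$. The triangle inequality completes the proof.
\end{proof}

\subsection{Controlling Bias and Variance}

We first factor the density and then round the factors.

\begin{proof}[Proof of Lemma~\ref{lem:factor}]
Fix a disintegration with at most $r$ steps, and number the vertices in order of deletion, breaking ties arbitrarily. Let $m_v$ be the maximum of $p$ over $x_{v+1},\dots,x_d$, so that $m_d=p$ and $m_0=\max p$. It suffices to write $m_v=f_vm_{v-1}$ with $f_v$ taking values in $[0,1]$ and depending on at most $r$ coordinates. Indeed, we then have $p=m_0\prod_vf_v$, and can multiply $f_1$ by $m_0/K$.

Fix $v$. Let $C$ be the component from which $v$ is deleted, so $v=\min C$. Let $B$ be the set of vertices of $G$ outside $C$ with a neighbor in $C$. Each $w\in B$ was deleted at an earlier step, and at that step it lay in the same component as $v$. Each step deletes only one vertex from the component containing $v$. Therefore
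\begin{align}
\label{eq:order}
v=\min C,\qquad B\subseteq\{1,\dots,v-1\},\qquad\abs{B}\le r-1.
\end{align}

Since $B$ separates $C$ from all other vertices, \eqref{eq:markov} gives $p\,p_B=p_{B\cup C}\,p_{V\setminus C}$. By continuity this holds at every point, and $p$ vanishes wherever $p_B$ does. Thus
\begin{align*}
p=\frac{p_{B\cup C}}{p_B}\cdot p_{V\setminus C}.
\end{align*}
The two factors are nonnegative, share only the coordinates $x_B$, and are continuous once $x_B$ is fixed. By \eqref{eq:order} we can maximize them separately over $x_{v+1},\dots,x_d$. This gives $m_v=\alpha\beta$, where $\alpha$ depends only on $(x_B,x_v)$ and $\beta$ does not depend on $x_v$. Then $m_{v-1}=(\max_{x_v}\alpha)\,\beta$, so $f_v=\alpha/\max_{x_v}\alpha$ has the required properties.
\end{proof}

\begin{prop}
\label{prop:net}
Let $1\le r\le d$ and $b\ge2$ be integers, and let $L\ge0$. There is a set $\sQ$ of at most $(4d^3b)^{db^r}$ densities such that $\min_{q\in\sQ}\norm{p-q}_1\le2L/b$ for every graph $G$ on $[d]$ with $r(G)\le r$ and every $p\in\sD_L(G)$.
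\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:net}]
Split $[0,1)^d$ into cells of side $1/b$, indexed by $J=\{0,\dots,b-1\}^d$, so that $x$ lies in cell $\lfloor bx\rfloor$. Put
\begin{align*}
K=1+L\sqrt d,\qquad a=\frac{\max\{0,\,1-L\sqrt d\}}{K},\qquad k=4d^2b.
\end{align*}

\emph{Counting.}
A \emph{table} is a function on $J$ that depends on at most $r$ coordinates and takes values among the positive levels $a+(1-a)i/k$, $i\in[k]$. Let $\sQ$ consist of the densities $h/\norm{h}_1$, where
\begin{align*}
h(x)=K\prod_{v=1}^dT_v(\lfloor bx\rfloor)\qquad\text{for tables }T_1,\dots,T_d.
\end{align*}
There are at most $d^rk^{b^r}\le(dk)^{b^r}$ tables, so $\abs{\sQ}\le(dk)^{db^r}$, as claimed.

\emph{Choosing a grid.}
For $u\in[0,1]^d$ and $j\in J$, put $g_j(u)=p((j+u)/b)$, and let $p^u$ be the step function equal to $g_j(u)$ on cell $j$. Each $g_j$ is $(L/b)$-Lipschitz. For independent uniform $U,U'$ in $[0,1]^d$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:poincare} give
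\begin{align*}
\E\norm{p-p^U}_1=\frac1{b^d}\sum_{j\in J}\E\abs{g_j(U')-g_j(U)}
\le\max_j\sqrt{2\Var g_j(U)}\le\frac{\sqrt2L}{\pi b}\le\frac{L}{2b}.
\end{align*}
Fix $u$ with $\norm{p-p^u}_1\le L/(2b)$.

\emph{Rounding.}
A continuous density on the unit cube equals $1$ somewhere, so $aK\le p\le K$. Write $p=K\prod_vf_v$ as in Lemma~\ref{lem:factor}. All factors lie in $[0,1]$, so each satisfies $f_v\ge p/K\ge a$. Let $T_v(j)$ be $f_v((j+u)/b)$ rounded up to a level. Then $T_v$ is a table, and each value has moved by at most $(1-a)/k$. Replacing the $d$ factors one at a time, we get
\begin{align*}
\abs{p^u-h}\le\frac{dK(1-a)}{k}\le\frac{2d^{3/2}L}{k}\le\frac{L}{2b}\qquad\text{on }[0,1)^d.
\end{align*}
Hence $\norm{p-h}_1\le L/b$. Normalizing moves $h$ by $\abs{\norm{h}_1-1}\le\norm{p-h}_1$ in $L^1$, for a total error of at most $2L/b$.
\end{proof}

\subsection{Proof of Main Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
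If $L\le2\eps$, Lemma~\ref{lem:poincare} gives $\norm{p-1}_1\le\sqrt{\Var p(U)}\le L/\pi\le\eps$.

If $L>2\eps$, let $b=\lceil12L/\eps\rceil\le13L/\eps$. Apply Lemma~\ref{lem:select} with $t=\eps/4$ to the set $\sQ$ of Proposition~\ref{prop:net}. The error is at most $6L/b+\eps/2\le\eps$, except with probability at most $\abs{\sQ}^2e^{-n\eps^2/32}$.

To bound this probability, put $W=d(13L/\eps)^r\log(dL/\eps)$. Since $dL/\eps>2d$, we have $W\ge\log3$ and $4d^3b\le52d^2(dL/\eps)\le(dL/\eps)^7$, so $\log\abs{\sQ}\le7W$. The assumption on $n$ now gives
\begin{align*}
n\eps^2/32\ge15W+\log(1/\delta)\ge2\log\abs{\sQ}+\log(3/\delta).
\end{align*}
The failure probability is therefore at most $\delta/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:original}]
The constant $c_0=\sup_{s\ge1}(13/\sqrt s)^s$ is finite, and $13^r\le c_0r^{r/2}\le c_0d^{r/2}$. The claim follows from Theorem~\ref{thm:main} with $c=480c_0$.
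\end{proof}

\section{Proofs on Treewidth}
\label{app:graph}

This appendix is not needed for the main theorems. Recall that $G$ has treewidth at most $r-1$ if there is a tree of \emph{bags}, each a set of at most $r$ vertices, such that every edge of $G$ lies in a bag and the bags containing any given vertex form a nonempty subtree.

\begin{proof}[Proof of Corollary~\ref{cor:tw}]
Resilience was used only to obtain \eqref{eq:order}. Root the tree, and let $\tau(v)$ be the bag containing $v$ that is nearest the root. Number the vertices by nondecreasing depth of $\tau(v)$. Let $C$ be the component of $v$ in the subgraph induced on $\{v,\dots,d\}$, and let $B$ be the set of vertices outside $C$ with a neighbor in $C$. The first two conditions in \eqref{eq:order} hold by construction.

Since $C$ is connected, the bags meeting $C$ form a subtree, and its top is $\tau(v)$ because $v=\min C$. Each $w\in B$ lies in a bag of this subtree. It also lies in $\tau(w)$, which is no deeper than $\tau(v)$. The path between these two bags passes through $\tau(v)$, so $w\in\tau(v)$. Thus $B\subseteq\tau(v)\setminus\{v\}$ and $\abs{B}\le r-1$.
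\end{proof}

\end{document}
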